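# On Recognizing the Architecture from the Dynamics of Model Capacity in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective model capacity of a continual learner (CLEMC) records how the smallest achievable forgetting cost grows as tasks arrive. It is defined for every architecture, whereas much of the theory of forgetting concerns linear models. We ask whether this difference is visible in the capacity. Given a network and $K$ tasks, is there a least-squares problem, of any dimension and on data of our choosing, with the same capacity dynamics in every task order?

For three tasks there is, to any accuracy. For four tasks, every linear model and every convex class of predictors obeys a sharp inequality that a width-one autoencoder violates. For $K$ tasks, the best convex imitation is off by a worst-case factor of $\sqrt K/2\pm 1/2$. The corresponding factor for linear models lies between $\Omega(K/\log^5K)$ and $O(K/\log K)$. A single ReLU neuron already forces a factor $K^{1-o(1)}$, while two ReLU neurons can imitate every architecture.

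## 1 Introduction

A network that learns tasks in sequence must represent all of them with one set of weights. Even with perfect replay, its best achievable loss rises when the tasks conflict. Chakraborty and Raghavan [1] formalized this rise in continual learning (CL) as CLEMC. They reported similar behavior in feedforward, convolutional, graph and transformer models, and listed the influence of task order and model scale as open directions.

Many precise results on forgetting, on the other hand, concern linear regression or linearized networks [3, 4, 5]. One might hope that little is lost in this simplification. With enough features and suitably chosen data, a linear model might reproduce any pattern of conflict among tasks. Capacity dynamics would then be independent of architecture in a strong sense.

In this work we determine how far that hope is justified. We let the imitating model use any dimension and replace every task by a new one, and we require only that it match the capacity in all task orders. We first identify observations that cannot reveal the architecture (Theorem 1), and then give a four-task observation that can (Theorem 2). Our main results, Theorems 3 and 4, measure the unavoidable error.

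| Imitating model (squared loss) | Worst-case factor on $K$ tasks |
|---|---|
| Two ReLU neurons | $1$ |
| Any convex class of predictors | $\sqrt K/2\pm1/2$ |
| Any linear or kernel model | between $\Omega(K/\log^5K)$ and $O(K/\log K)$ |

Three analytical case studies apply the results to a linear autoencoder, a single neuron and a wide network.

## 2 Related Works

Hahn and Raghavan [2] extend [1] by learning the architecture together with the weights. Known separations between networks and kernels, such as [6, 7], fix the learning problem and show that a kernel method needs many features, a large norm or many samples. They give no obstruction here, because our imitator has unlimited resources and chooses its own data. Wu et al. [8] use the CHSH inequality as a diagnostic for interference in multi-task networks. Theorem 2 has a similar spirit, but it constrains optimal losses and tests convexity of the model class.

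The closest mathematical work is in cooperative game theory. As a function of the set of tasks, capacity is a minimum of additive functions, that is, a totally balanced game [9, 10]. Sprumont [11] showed that such games have population monotonic allocations for three players and need not have them for four. We use his idea in Theorem 1. Our averaging over transversals follows the lower-bound method for monotone cost sharing in [12]. Least-squares models are more expressive than monotone allocations, so those lower bounds do not transfer, and our upper bound goes beyond what such allocations can achieve (Appendix E). Approximation on all subsets was studied in [13] for monotone submodular functions, which are maxima of additive functions.

Lemma 1 adapts Thomson's principle and the duality for discrete modulus [14], and is related to witness sizes of span programs [15]. The use of signed combinations parallels the negative-weight adversary method [16], with coefficients taken from Špalek's dual polynomial for OR [17]. To our knowledge, neither the imitation problem nor the rates in Theorems 3 and 4 have appeared before.

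## 3 Capacity Profiles and Their Distortion

Task $i\in[K]$ consists of a distribution $\mathcal D_i$ and a weight $\gamma_i>0$. In particular, any finite weighted list of examples is a task. A repeated dataset counts as a new task. A model $\{f_w:w\in\mathcal W\}$ has finite losses
$$\ell_i(w)=\gamma_i\,\mathbb E_{(x,y)\sim\mathcal D_i}\|f_w(x)-y\|^2 .$$
For a vector $z$ indexed by tasks, we write $z(S)=\sum_{i\in S}z_i$.

**Definition 1 (Capacity profile).** The profile of the model on these tasks is
$$\epsilon(S)=\inf_{w\in\mathcal W}\sum_{i\in S}\ell_i(w),\qquad S\subseteq[K].$$

**Connecting the profile and CLEMC:** We hold the datasets fixed. Along a stream $\pi_1,\dots,\pi_N$ of distinct tasks, the capacity at step $k$ is $\epsilon_k=\epsilon(\{\pi_1,\dots,\pi_k\})$. This sequence is nondecreasing, so it equals its running maximum, called FEMC in [1]. CLEMC is therefore $\epsilon^*_k=\sum_{j=k}^N\epsilon_j$, and its last term is a single value of the profile. Two profiles thus agree within a factor $D$ exactly when their CLEMC values agree within that factor at every step of every stream.

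**Linear and convex models:** The residual $f_w(x)-y$ on task $i$ is a vector $r_i(w)$ in the Hilbert space $H_i=L^2(\gamma_i\mathcal D_i)$, and $\ell_i(w)=\|r_i(w)\|^2$. Put $H_S=\bigoplus_{i\in S}H_i$ and $R=\{(r_i(w))_i:w\in\mathcal W\}$.

We call the model *linear* if $R$ is an affine subspace. This includes linear regression, unpenalized kernel regression and linearized networks. We call it *convex* if $R$ is convex. This also includes linear models with convex weight constraints and one-hidden-layer networks of unrestricted width.

**Definition 2 (Distortion).** Let $v\ge0$ be a set function with $v(\emptyset)=0$. Its linear distortion $d_{\rm lin}(v)$ is the infimum of $D\ge1$ such that some linear model, on some $K$ tasks, has a profile $q$ with
$$q(S)\le v(S)\le D\,q(S)\quad\text{for all }S\subseteq[K].$$
Define $d_{\rm cvx}(v)$ in the same way with convex models. Let $D_{\rm lin}(K)$ and $D_{\rm cvx}(K)$ be the suprema of these quantities over all profiles on $K$ tasks.

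**Example 1.** Tasks $1,2$ ask a width-one linear autoencoder to reconstruct $e_1\in\mathbb R^2$, and tasks $3,4$ ask it to reconstruct $e_2$. A pair with one task of each kind costs $1$. Every triple also costs $1$, since the network can discard the minority direction. Compare a constant predictor on the labels $0,0,1,1$. Its mixed pairs cost $1/2$ and its triples cost $2/3$. We will see that no convex model has a smaller ratio between these averages.

The next lemma turns imitation into a question about inner products.

**Lemma 1.**

(a) *Let $q$ be the profile of a convex model. There are vectors $a^S\in H_S$, defined when $q(S)>0$, with $\|a^S\|^2=1/q(S)$ and*
$$q(T)\,\Big\|\sum_j\mu_ja^{S_j}\Big\|^2\ge\Big(\sum_j\mu_j\Big)^2\tag{SP}$$
*whenever $S_j\subseteq T$ and $\mu_j\ge0$. For a linear model, (SP) holds for all real $\mu_j$.*

(b) *Let $v$ be as in Definition 2 and let $H_1,\dots,H_K$ be any Hilbert spaces. Suppose there are $u^T\in H_T$ for $T\ne\emptyset$, and $a^S\in H_S$ for $v(S)>0$, with*
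$$\|u^T\|^2\le\alpha\,v(T),\qquad\|a^S\|^2\le\beta/v(S).$$
*If $\langle a^S,u^T\rangle\ge1$ whenever $S\subseteq T$, then $d_{\rm cvx}(v)\le\alpha\beta$. If all these inner products equal $1$, then $d_{\rm lin}(v)\le\alpha\beta$.*

**Proof in Appendix A.**

## 4 Analysis

### 4.1 Theoretical Analysis

**(I) Observations that cannot reveal the architecture.**

**Theorem 1.** *Let $\epsilon$ be any profile.*

(a) *Along any one stream, some linear model has exactly the same CLEMC.*

(b) *Linear models reproduce, to any accuracy, the CLEMC sequence averaged over all $K!$ orders.*

(c) *If $K\le3$, then $d_{\rm lin}(\epsilon)=1$.*

(d) *For every $K$, the profile $\epsilon$ is a limit of profiles of networks with two ReLU neurons and a compact weight set.*

**Proof in Appendix B.**

A capacity curve for one order, or an average over all orders, is thus always consistent with a linear model. To exclude linear models we must compare different orders on at least four tasks.

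**(II) Four tasks suffice.** Divide $K=gn$ tasks into $g$ groups of size $n$. A *transversal* contains one task from each group. Let $T_i$ consist of task $i$ and all tasks outside its group.

**Theorem 2.** *Every convex model satisfies*
$$\mathbb E_i\,q(T_i)\ \ge\ \frac{gn}{g+n-1}\ \mathbb E_S\,q(S),$$
*where $i$ is a uniform task and $S$ is a uniform transversal. A linear model attains equality with both sides positive. For $g=n=2$ the inequality reads*
$$3\big[q(123)+q(124)+q(134)+q(234)\big]\ge4\big[q(13)+q(14)+q(23)+q(24)\big].\tag{FT}$$

**Proof in Appendix C.**

The autoencoder of Example 1 gives $12$ on the left of (FT) and $16$ on the right.

**(III) Convex models lose a factor $\sqrt K/2$.** Theorem 2 accounts for the whole worst-case error of convex imitation, including the leading constant.

**Theorem 3.** *For every $K$,*
$$\frac{\sqrt K-1}{2}\le D_{\rm cvx}(K)\le\frac{\sqrt K+1}{2}.$$

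**Proof in Appendix D.**

**(IV) Linear models lose a factor of almost $K$.** Theorem 2 is sharp for linear models too, which might suggest that they also achieve order $\sqrt K$. Our main result shows that they do not.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $K\ge2$,*
$$\frac{K}{C\log^5K}\le D_{\rm lin}(K)\le\frac{CK}{\log K}.$$
*Moreover, a single ReLU neuron on $\mathbb R^{K+1}$ has a profile with $d_{\rm lin}\ge K/(C\log^8K)$.*

**Proof in Appendices E and F.**

By Theorem 3, no argument valid for all convex models can give these lower bounds. We use the negative coefficients that (SP) allows for linear models, through the following construction.

**Lemma 2.** *Let $m\ge2$ be an integer, and put $n=4^m$, $c=2m^2$, $L=4m^3+2m^2+3$ and $K=Ln$. There is a family $\mathcal S$ of $L$-element subsets of $[K]$ with the following property. Call $T$ light if some set of at most $c$ tasks meets every member of $\mathcal S$ contained in $T$. If $v\ge\delta>0$ on $\mathcal S$ and $v\le c$ on light sets, then*
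$$d_{\rm lin}(v)\ge\frac{\delta n}{3000\,c}.$$

The members of $\mathcal S$ should be viewed as conflicts. A nonlinear model can resolve all conflicts in a light set by giving up a few tasks. A linear model cannot do this for all light sets.

### 4.2 Case Studies

**Case Study 1: Linear autoencoders.**

*Setup:* Let $f(x)=UVx$ act on $\mathbb R^g$ with hidden width $g-1$. This model is not linear in its weights. Each task in group $G_l$ consists of the example $(e_l,e_l)$.

*Analysis:* The profile is
$$\epsilon(S)=\min_l|S\cap G_l|.\tag{AE}$$
Discarding one coordinate attains this value. Conversely, take a unit vector $z$ orthogonal to the range of $UV$. Then $\|UVe_l-e_l\|^2\ge z_l^2$, so the cost is at least $\sum_lz_l^2|S\cap G_l|$. Every transversal and every $T_i$ therefore costs $1$. With $g=n$, this familiar network attains the worst case in Theorem 3 up to an additive constant.

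**Case Study 2: A single ReLU neuron.**

*Setup:* Let $f_w(x)=\sigma(w\cdot x)$, where $\sigma(z)=\max(z,0)$ and the coordinates are $0,1,\dots,K$. Take $\mathcal S$ from Lemma 2. Task $i$ contains, with unit weights, the examples $(e_0,1)$, $(e_i,0)$, and $(e_0-\mathbf 1_S,0)$ for each $S\in\mathcal S$ containing $i$.

*Analysis:* For $S\in\mathcal S$, the cost includes the squares of the $L+2$ numbers
$$1-\sigma(w_0),\qquad\sigma(w_0-w(S)),\qquad\sigma(w_i)\quad(i\in S).$$
Their sum is at least $1$ because $\sigma$ is subadditive. Hence $\epsilon(S)\ge1/(L+2)$.

Now let $T$ be light, with hitting set $A$. Set $w_0=1$, set $w_i=0$ for $i\in T\setminus A$, and set all other weights to $1$. Then $w(S)\ge1$ for every $S\in\mathcal S$, so $\epsilon(T)\le|A|\le c$. Lemma 2 gives
$$d_{\rm lin}(\epsilon)\ge\frac{K}{3000\,cL(L+2)}=\Omega(K/\log^8K).$$

**Case Study 3: Wide networks.**

*Setup:* Take four tasks with $\gamma_i=1$. Consider scalar one-hidden-layer networks of width $h$, with activations bounded by $1$ in absolute value and output weights of $\ell_1$ norm at most $B$. Write $\epsilon^{(h)}$ for the profile.

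*Analysis:* The union over all widths is convex, so its profile $q$ satisfies (FT). We apply Maurey's sampling argument [19]. From any network in the union, draw $h$ neurons with probabilities proportional to their absolute output weights. Their rescaled average is unbiased and has pointwise variance at most $B^2/h$. Thus
$$q(S)\le\epsilon^{(h)}(S)\le q(S)+|S|B^2/h.$$
For $\epsilon^{(h)}$, the right side of (FT) therefore exceeds the left by at most $32B^2/h$. A violation of size $\Delta$ certifies that $h\le32B^2/\Delta$.

## 5 Discussion and Limitations

Theorem 1 and both upper bounds use only the nonnegativity of the imitated network's losses. They therefore apply to networks trained with cross-entropy. The lower bounds require the imitator to use squared loss, and some such restriction is necessary: under absolute loss, convex models reproduce every profile (Appendix B).

The profile describes the optimal unpenalized forgetting cost. It does not describe the trajectory of a particular optimizer. A violation of (FT) by measured losses means either that the class is nonconvex or that training missed the optimum.

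Our results are worst-case, and we report no experiments. The imitating models may have dimension exponential in $K$, and the family in Lemma 2 has $\exp(O(\log^3K))$ members. Theorem 4 determines the exponent of $K$ and shows that a logarithmic correction is present, but leaves a gap of $\log^4K$.

## 6 Conclusion

Capacity dynamics reveal the architecture once task orders are compared. Four tasks can distinguish a network from every convex model. With $K$ tasks, the worst-case error is about $\sqrt K/2$ for convex models and $K^{1-o(1)}$ for linear ones. No choice of features or surrogate data therefore makes least squares a general model of capacity in CL. The exact logarithmic factor, and the size of these effects on natural task collections, remain open.

## References

1. S. Chakraborty, K. Raghavan. On understanding of the dynamics of model capacity in continual learning. arXiv:2508.08052.
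2. A. Hahn, K. Raghavan. The effect of architecture during continual learning. arXiv:2601.19766.
3. I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
4. S. Lin, P. Ju, Y. Liang, N. Shroff. Theory on forgetting and generalization of continual learning. ICML, 2023.
5. T. Doan et al. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. AISTATS, 2021.
6. G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.
7. A. Ganguli, E. Constantinescu. A function-space dichotomy for compositional learning: exponential sub-optimality of the neural tangent kernel. arXiv:2607.06382.
8. Y. Wu, H. Zhao, Y. Zhang, Y. Hou. The Bell boundary of shared representations. arXiv:2610.16828.
9. L. Shapley, M. Shubik. On market games. J. Economic Theory, 1969.
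10. E. Kalai, E. Zemel. Totally balanced games and games of flow. Math. Oper. Res., 1982.
11. Y. Sprumont. Population monotonic allocation schemes for cooperative games with transferable utility. Games Econ. Behav., 1990.
12. N. Immorlica, M. Mahdian, V. Mirrokni. Limitations of cross-monotonic cost-sharing schemes. ACM Trans. Algorithms, 2008.
13. M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. SODA, 2009.
14. N. Albin, J. Clemens, N. Fernando, P. Poggi-Corradini. Blocking duality for $p$-modulus on networks and applications. arXiv:1612.00435.
15. B. Reichardt. Span programs and quantum query complexity. FOCS, 2009.
16. P. Høyer, T. Lee, R. Špalek. Negative weights make adversaries stronger. STOC, 2007.
17. R. Špalek. A dual polynomial for OR. arXiv:0803.4516.
18. B. Efron, C. Stein. The jackknife estimate of variance. Ann. Statist., 1981.
19. A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory, 1993.

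## Appendix A: Preliminaries

Let $\epsilon$ be a profile and $T\neq\emptyset$. Along a minimizing sequence for $T$, the losses $(\ell_i(w))_{i\in T}$ are bounded. A limit point $\xi^T\in[0,\infty)^T$ satisfies
$$\xi^T(T)=\epsilon(T),\qquad\xi^T(S)\ge\epsilon(S)\quad(S\subseteq T).\tag{1}$$
We fix these vectors throughout.

**Proof of Lemma 1(a).** Let $p$ be the point of least norm in the closure of $\{r_S:r\in R\}$, where $r_S$ is the projection of $r$ to $H_S$. Then $\|p\|^2=q(S)$. Also $\langle p,r_S-p\rangle\ge0$ for all $r\in R$, with equality when $R$ is affine. Put $a^S=p/q(S)$. It follows that $\langle a^S,r\rangle\ge1$, with equality in the linear case.

The vector $Z=\sum_j\mu_ja^{S_j}$ lies in $H_T$. Under either hypothesis on the $\mu_j$,
$$\Big|\sum_j\mu_j\Big|\le|\langle Z,r\rangle|\le\|Z\|\,\|r_T\|.$$
Taking the infimum over $r\in R$ gives (SP). ∎

**Proof of Lemma 1(b).** Only finitely many vectors occur, so we may assume that each $H_i$ is finite-dimensional. Use weights $(w_T)_{T\ne\emptyset}$ with $\sum_Tw_T=1$. In the convex case also require $w\ge0$. For $M>0$, define
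$$\ell_i(w)=\Big\|\sum_Tw_Tu^T_i\Big\|^2+M\sum_{T\not\ni i}w_T^2 .$$
This is the squared norm of an affine function of $w$. Reading each coordinate as one example makes it a least-squares task. Let $q_M$ be the resulting profile.

The choice $w=e_T$ gives $q_M(T)\le\alpha v(T)$. Now let $v(S)>0$, and let $w$ have cost at most $\alpha v(S)$ on $S$. Then $w_T=O(M^{-1/2})$ for every $T\not\supseteq S$, uniformly in $w$. Therefore
$$\Big\langle a^S,\sum_Tw_Tu^T\Big\rangle\ge\sum_{T\supseteq S}w_T-O(M^{-1/2})\ge1-O(M^{-1/2}).$$
Since $a^S\in H_S$, Cauchy–Schwarz gives $q_M(S)\ge(1-o(1))\,v(S)/\beta$ as $M\to\infty$. The profiles $q_M/\alpha$ prove the claim. ∎

## Appendix B: Imitation Without Distortion

We prove Theorem 1.

**(a)** Use a constant predictor. Give the $k$th task of the stream equally likely labels $\pm\sqrt{\epsilon_k-\epsilon_{k-1}}$, where $\epsilon_0=0$. The optimal prediction is always zero, and the costs telescope.

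For (b) and (c), call numbers $y^S_i\ge0$ a *monotone allocation* of $v$ if $y^S(S)=v(S)$ and $y_i^S\le y_i^T$ whenever $i\in S\subseteq T$. Given such an allocation, put $u_i^T=\mathbf 1_{[0,y_i^T]}\in L^2(0,\infty)$ for $i\in T$, and $a^S=u^S/v(S)$. Then $\langle u^S,u^T\rangle=v(S)$ for $S\subseteq T$. Lemma 1(b) gives $d_{\rm lin}(v)=1$.

**(b)** Let $\bar\epsilon_k$ be the mean of $\epsilon$ over sets of size $k$. For $|T|=k$, (1) gives
$$\sum_{i\in T}\epsilon(T\setminus\{i\})\le(k-1)\epsilon(T).$$
Averaging shows that $\bar\epsilon_k/k$ is nondecreasing. Hence $y_i^S=\bar\epsilon_{|S|}/|S|$ is a monotone allocation of $v(S)=\bar\epsilon_{|S|}$. In every order, this $v$ has the required CLEMC sequence.

**(c)** Put $y^{[K]}=\xi^{[K]}$ and $y_i^{\{i\}}=\epsilon(\{i\})\le\xi_i^{[K]}$. When $K=3$, it remains to treat pairs. We have
$$\epsilon(\{i\})+\epsilon(\{j\})\le\epsilon(\{i,j\})\le\xi_i^{[K]}+\xi_j^{[K]}.$$
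Choose $y^{\{i,j\}}$ with sum $\epsilon(\{i,j\})$ on the segment from $(\epsilon(\{i\}),\epsilon(\{j\}))$ to $(\xi_i^{[K]},\xi_j^{[K]})$. The resulting allocation is monotone.

**(d)** Extend $\xi^T$ by setting $\xi_i^T=\epsilon([K])$ for $i\notin T$. By (1), $\epsilon(S)=\min_T\xi^T(S)$.

Consider $f(x)=c_1\sigma(w_1\cdot x)+c_2\sigma(w_2\cdot x)$, with all parameters in $[-1,1]$. Index the input coordinates by $0$ and by the nonempty sets $T$, and put $b_T=(e_0+e_T)/2$. Every task contains, with weight $M$, the examples $(\pm e_j,1)$ for all coordinates $j$ and the example $(\sum_Tb_T-e_0,\,0)$. Task $i$ also contains $(\sum_T\sqrt{\xi_i^T}\,b_T,\,0)$ with weight $1$.

Suppose that $f$ fits all examples of weight $M$. From $f(e_j)=f(-e_j)$ we get $c_1w_1=-c_2w_2=:z$, and hence
$$f(x)=\tfrac12(\operatorname{sgn}c_1+\operatorname{sgn}c_2)\,|z\cdot x|.$$
The conditions $f(e_j)=1$ force $c_1,c_2>0$ and $z_j=\pm1$. Replacing $z$ by $-z$ if necessary, assume $z_0=1$. The remaining example of weight $M$ forces $z_T=1$ for exactly one $T$. The loss on task $i$ is then $\xi_i^T$.

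Every $T$ is obtained in this way, with $c_1=c_2=1$ and $w_1=-w_2=z$. As $M\to\infty$, every limit point of minimizers for a nonempty $S$ fits the examples of weight $M$. By compactness and continuity, the profile converges to $\min_T\xi^T(S)=\epsilon(S)$. ∎

For the remark in Section 5, the absolute losses $|\sum_Tw_T\xi_i^T|$ on the simplex also have profile $\min_T\xi^T(S)$.

## Appendix C: The Inequality for Convex Models

We prove Theorem 2. For a transversal $S$, put $p^S=q(S)a^S$, with $p^S=0$ if $q(S)=0$. Then $\|p^S\|^2=q(S)$. Let $Z_i=\mathbb E[p^S\mid i\in S]$. Every transversal containing $i$ lies in $T_i$, so (SP) gives
$$\mathbb E[q(S)\mid i\in S]\le\sqrt{q(T_i)}\,\|Z_i\|.\tag{2}$$

Given $i\in S$, a task in another group belongs to $S$ with probability $1/n$. Applying Cauchy–Schwarz in each component,
$$\|Z_i\|^2\le\mathbb E\Big[\|p_i^S\|^2+\frac1n\sum_{j\ne i}\|p_j^S\|^2\ \Big|\ i\in S\Big].$$
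Average over a uniform task $i$. In the resulting joint law, $S$ is a uniform transversal and $i$ is uniform in $S$. Writing $P=\mathbb E_Sq(S)$, we obtain
$$\mathbb E_i\|Z_i\|^2\le\Big(\frac1g+\frac{g-1}{gn}\Big)P=\frac{g+n-1}{gn}\,P.$$
Averaging (2) and applying Cauchy–Schwarz gives $P^2\le\mathbb E_iq(T_i)\cdot\mathbb E_i\|Z_i\|^2$. This proves the inequality.

For equality, let $w\in\mathbb R^g$ satisfy $\sum_lw_l=1$, and give each task in group $l$ the loss $w_l^2$. A set with $n_l\ge1$ tasks in each group $l$ costs $(\sum_l1/n_l)^{-1}$. Transversals cost $1/g$, and each $T_i$ costs $n/(g+n-1)$. ∎

## Appendix D: Distortion of Convex Models

We prove Theorem 3.

**Lower bound.** The claim is trivial for $K\le3$. Otherwise take (AE) with $g=n=\lfloor\sqrt K\rfloor$, and give the remaining tasks zero loss. If $q\le\epsilon\le Dq$, then $q(T_i)\le1$, and $q(S)\ge1/D$ on transversals. Theorem 2 gives
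$$D\ge\frac{g^2}{2g-1}\ge\frac{\sqrt K-1}{2}.$$

**Upper bound.** Put $\eta=1/(2K+2\sqrt K)$. For $i\in T$, define the scalar
$$u_i^T=\sqrt{\eta\big[(K+2\sqrt K)\,\xi_i^T+\epsilon(T)\big]}.$$
By (1), $\|u^T\|^2\le\epsilon(T)$.

Let $S\subseteq T$, with $s=|S|$ and $e=\epsilon(S)>0$. The function
$$G(x)=\sqrt{(K+2\sqrt K)x+e}-\sqrt e$$
is increasing and concave on $[0,\infty)$, with $G(0)=0$. It is therefore subadditive. Also $G(e)=\sqrt{Ke}$. Using $\epsilon(T)\ge e$ and $\xi^T(S)\ge e$, we get
$$\sum_{i\in S}u_i^T\ge\sqrt\eta\,\big(s\sqrt e+G(e)\big)=\sqrt{\eta e}\,(s+\sqrt K)\ge\sqrt{4\eta es\sqrt K}=\sqrt{\frac{2es}{\sqrt K+1}}.$$
Let $a^S$ be $\mathbf 1_S$ divided by the last expression. Then $\langle a^S,u^T\rangle\ge1$ and $\|a^S\|^2=(\sqrt K+1)/(2e)$. Lemma 1(b) completes the proof. ∎

## Appendix E: Upper Bound for Linear Models

Fix an integer $\lambda\ge1$. For $T\ne\emptyset$ and $\epsilon(S)>0$, put
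$$\beta_T=\epsilon(T)/\lambda,\qquad C_T=\{i\in T:\xi_i^T>\beta_T\},\qquad\theta_S=\epsilon(S)/|S|.$$
By (1), $|C_T|\le\lambda$. In $L^2(0,\infty)$, define
$$\phi_S=\theta_S^{-1}\mathbf 1_{[0,\theta_S]},\qquad\psi_T=\mathbf 1_{[0,\beta_T]},\qquad\psi'_T=\mathbf 1_{[\beta_T,\epsilon(T)]}.$$
If $S\subseteq T$, then $\theta_S\le\epsilon(T)$, so
$$\langle\phi_S,\psi_T\rangle+\langle\phi_S,\psi_T'\rangle=1.\tag{3}$$
If the second term is nonzero, then $\theta_S>\beta_T$. Since $\epsilon(S)\le\epsilon(T)$ and $\max_{i\in S}\xi_i^T\ge\theta_S$, this implies
$$|S|<\lambda\qquad\text{and}\qquad S\cap C_T\ne\emptyset.\tag{4}$$

We build $a^S$ and $u^T$ from two orthogonal parts.

*First part.* Give each task one copy of $L^2$. Put $a_i^S=\phi_S/|S|$ for $i\in S$, and $u_i^T=\psi_T$ for $i\in T$. The squared norms are $1/\epsilon(S)$ and at most $K\epsilon(T)/\lambda$. For $S\subseteq T$, the inner product is the first term of (3).

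*Second part.* For each nonempty $A\subseteq[K]$, give task $\min A$ another copy of $L^2$, indexed by $A$. Let $\kappa^2=\lambda2^\lambda$, and put
$$a_A^S=\phi_S/\kappa\quad\text{if }A\subseteq S\text{ and }|S|<\lambda,\qquad u_A^T=(-1)^{|A|-1}\kappa\,\psi'_T\quad\text{if }A\subseteq C_T.$$
All other entries are zero. The squared norms are at most $1/\epsilon(S)$ and $\lambda4^\lambda\epsilon(T)$. The sum of $(-1)^{|A|-1}$ over the nonempty subsets of a nonempty set is $1$. By (4), the inner product is therefore the second term of (3).

Lemma 1(b) now gives
$$d_{\rm lin}(\epsilon)\le2\big(K/\lambda+\lambda4^\lambda\big).$$
The choice $\lambda=\lceil\frac14\log_2K\rceil$ proves the upper bound in Theorem 4. ∎

*Remark.* Monotone allocations cannot give a factor $o(K)$. Take (AE) with two groups of size $K/2$, and let $y$ be a monotone allocation of some $v\le\epsilon$. For $j\in G_2$ we have $\sum_{i\in G_1}y_i^{\{i,j\}}\le v(G_1\cup\{j\})\le1$, and symmetrically for $G_1$. Hence some mixed pair has $v\le4/K$, although $\epsilon=1$ on it.

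## Appendix F: Lower Bound for Linear Models

**Proof of Lemma 2.**

*Step 1: Signed coefficients.* Following [17], let $U=\{2\}\cup\{1^2,2^2,\dots,m^2\}$, and define
$$\mu_k=\prod_{k'\in U\setminus\{k\}}\frac{k'}{k'-k}\ne0\qquad(k\in U).$$
By Lagrange interpolation,
$$\sum_{k\in U}\mu_kP(k)=P(0)\quad\text{for every polynomial $P$ of degree at most }m.\tag{5}$$
In particular, $\sum_k\mu_k=1$. Evaluating the product gives
$$|\mu_{j^2}|=\frac{4}{|j^2-2|}\cdot\frac{(m!)^2}{(m-j)!\,(m+j)!}\le\frac4{|j^2-2|}.$$
Since $j^2-2\ge j(j-1)$ for $j\ge2$, these terms sum to at most $8$. Hence $|\mu_2|\le9$ and $\sum_k|\mu_k|\le17$.

*Step 2: A random list of words.* Put $N_k=\lceil|\mu_k|n/68\rceil$. Then
$$\sum_kN_k\le\frac n4+m+1\le\frac n2,\qquad\sum_k\frac{\mu_k^2}{N_k}\le\frac{1156}{n}.\tag{6}$$
Draw a uniform center $z\in[n]^c$. Given $z$, independently draw a word $s^{k,j}\in[n]^c$ for each $k\in U$ and $j\le N_k$, as follows. Choose a uniform $k$-element set $I\subseteq[c]$, copy $z$ on $I$, and fill the other coordinates independently and uniformly. Every sampled word agrees with $z$ in at least one coordinate.

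*Step 3: The family $\mathcal S$.* Put $t=2mc+3$, so that $L=c+t$. Identify the tasks with $[L]\times[n]$. A map $h:[n]^c\to[n]^t$ appends a tag to each word. Define
$$S(s)=\{(l,s_l):l\le c\}\cup\{(c+l,h(s)_l):l\le t\},\qquad\mathcal S=\{S(s):s\in[n]^c\}.$$
Let $T$ be the union of the sets $S(s^{k,j})$ from Step 2. We claim that $h$ can be fixed so that:

- (i) every task belongs to at most a $2/n$ fraction of $\mathcal S$;
- (ii) $T$ is light with probability at least $3/4$.

Choose the values of $h$ independently and uniformly, independently of Step 2. A task in the first $c$ rows belongs to exactly a $1/n$ fraction of $\mathcal S$. For any other task, this fraction has mean $1/n$ and variance at most $n^{-c-1}$. By Chebyshev's inequality and a union bound, (i) fails with probability at most $tn^{2-c}$. This is below $1/2$, since $t\le n^2$ and $c\ge8$.

For (ii), condition on the sampled words and their tags. By (6), $T$ occupies at most half of each row. The tag of an unsampled word $s$ is still uniform, so $S(s)\subseteq T$ with probability at most $2^{-t}$. Thus $T$ contains the set of some unsampled word with probability at most $n^c2^{-t}=1/8$.

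When this does not happen, the $c$ tasks $(l,z_l)$ meet every member of $\mathcal S$ inside $T$, so $T$ is light. By Markov's inequality, (ii) holds for at least half of all maps $h$. Some $h$ therefore satisfies both (i) and (ii), and we fix it.

*Step 4: Cancellation.* Let $q$ be any linear profile with $q\ge1$ on $\mathcal S$. Put $F(s)=a^{S(s)}$, using Lemma 1(a), so that $\|F(s)\|\le1$. Define
$$Z=\sum_{k\in U}\frac{\mu_k}{N_k}\sum_{j\le N_k}F(s^{k,j}).$$
The coefficients sum to $1$, so (SP) gives
$$q(T)\,\|Z\|^2\ge1\quad\text{for every outcome.}\tag{7}$$

We use the Efron–Stein decomposition [18], applied coordinatewise in the span of the vectors $F(s)$. Under the uniform law on $[n]^c$, it writes $F=\sum_{A\subseteq[c]}F_A$. The functions $F_A$ are mutually orthogonal, $F_A$ depends only on the coordinates in $A$, and $\mathbb E[F\mid s_I]=\sum_{A\subseteq I}F_A$. Consequently,
$$\mathbb E[Z\mid z]=\sum_A\omega(|A|)\,F_A(z),\qquad\omega(d)=\sum_{k\in U}\mu_k\binom kd\Big/\binom cd .$$
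By (5), $\omega(0)=1$ and $\omega(d)=0$ for $1\le d\le m$. Every $k\in U$ is at most $c/2$, so $|\omega(d)|\le17\cdot2^{-d}$. Thus $\omega(d)^2\le289/n$ for $d>m$.

The constant term is $F_\emptyset=\mathbb EF$. The component $F(s)_i\in H_i$ vanishes unless $i\in S(s)$. By Cauchy–Schwarz and (i),
$$\|F_\emptyset\|^2\le\sum_i\Pr[i\in S(s)]\;\mathbb E\|F(s)_i\|^2\le\frac2n.$$
Orthogonality and $\sum_A\mathbb E\|F_A\|^2\le1$ now give $\mathbb E\|\mathbb E[Z\mid z]\|^2\le291/n$.

Given $z$, the sampled words are independent. By (6),
$$\mathbb E\big\|Z-\mathbb E[Z\mid z]\big\|^2\le\sum_k\frac{\mu_k^2}{N_k}\le\frac{1156}{n}.$$
Hence $\mathbb E\|Z\|^2\le1500/n$, and $\|Z\|^2\le3000/n$ with probability at least $1/2$. Together with (ii) and (7), this yields a light set $T$ with
$$q(T)\ge n/3000.$$

*Step 5: Distortion.* Suppose that $q\le v\le Dq$ for a linear profile $q$. Then $Dq/\delta$ is a linear profile that is at least $1$ on $\mathcal S$. Step 4 gives a light set $T$ with
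$$\frac n{3000}\le\frac{D\,q(T)}\delta\le\frac{D\,v(T)}{\delta}\le\frac{Dc}\delta .$$
This proves Lemma 2. ∎

**Proof of the lower bounds in Theorem 4.** First let $K=Ln$ as in Lemma 2. Consider the losses $\ell_i(w)=w_i^2$ on the weight set
$$\{w\in\{0,1\}^K:\ w(S)\ge1\text{ for all }S\in\mathcal S\}.$$
The profile is at least $1$ on $\mathcal S$. For a light set $T$ with hitting set $A$, the indicator of $A\cup([K]\setminus T)$ is feasible and costs at most $c$. Lemma 2 with $\delta=1$ gives
$$D_{\rm lin}(K)\ge\frac{K}{3000\,cL}=\Omega(K/\log^5K).$$
The bound for one neuron was derived from Lemma 2 in Case Study 2.

For general $K$, take the largest $m$ with $Ln\le K$ and add tasks of zero loss. Consecutive values of $Ln$ have bounded ratio, so only the constant changes. The finitely many smaller values of $K$ are covered by enlarging $C$. ∎
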